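\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\PA}{\mathbf{\Pi}_{\mathrm{A}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{A Second-order Optimal One-message Key Agreement\\
for Rigid Sources, Without Degradedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-message secret key agreement, Alice, Bob and Eve hold $n$ IID samples of a finite source $(X,Y,Z)$, and a single public message from Alice must give her and Bob a key that is hidden from Eve. The capacity $C$ is a maximum over two auxiliary variables. For fixed reliability and secrecy parameters $\eps,\sigma>0$ with $\eps+\sigma<1$, we prove that the longest key has $nC+\Lambda\sqrt n+o(\sqrt n)$ bits, where $\Lambda$ is given by a single-letter Gaussian formula. The source must be \emph{rigid}: the channels from $X$ to $Y$ and to $Z$ have positive entries, and the optimal auxiliaries are unique apart from a part that is entirely public. No Markov or less noisy relation is assumed. Almost every source is rigid when $X$ is binary, and also when $|\mc Y|+|\mc Z|\ge2|\mc X|^3+5$. The formula is achievable for every finite source, but we exhibit a non-rigid source for which, at small $\eps$, it is not optimal.
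\end{abstract}

\section{Introduction}

Two parties who observe correlated data can turn it into a common secret by talking in public \cite{Maurer,AC}. In the source model of secret key agreement (SKA), Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$. In one-message SKA (OM-SKA) only Alice speaks \cite{HR}. Ahlswede and Csisz\'ar \cite{AC} showed that the best key rate for an IID source is then
\begin{equation}\label{eq:cap}
C=\max_{V-U-X-YZ}\ H(U|V,Z)-H(U|V,Y).
\end{equation}
For a degraded source, where $X-Y-Z$, one may take $U=X$ and $V$ constant. In general both auxiliaries are needed: Alice adds noise to obtain $U$, and she gives away $V$.

At finite $n$, the key length also depends on the reliability and secrecy parameters $\eps$ and $\sigma$. Sharifian, Poostindouz and Safavi-Naini \cite{SPS} proved that a hashing protocol attains $H(X^n|Z^n)-H(X^n|Y^n)-O(\sqrt n)$ bits from independent samples. For IID samples their bound is
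\begin{equation}\label{eq:sps}
n\big(H(X|Z)-H(X|Y)\big)-\sqrt n\Big(Q^{-1}(\eps)\sqrt{\Delta_{X|Y}}+Q^{-1}(\sigma/2)\sqrt{\Delta_{X|Z}}\Big)-O(\log n),
\end{equation}
where $\Delta_{X|Y}=\Var\log P_{X|Y}(X|Y)$ and $Q$ is the Gaussian tail. Applied to $(U,V)$, their protocol reaches \eqref{eq:cap}. We ask for the best possible coefficient of $\sqrt n$.

\vspace{1mm}\noindent{\bf Our Work.}
We consider finite IID sources, and fixed $\eps,\sigma>0$ with $\eps+\sigma<1$.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a coefficient $\Lambda$ that is achievable for every source. It proves that no one-message protocol has a larger coefficient if the source is \emph{rigid}, which means positive channels and essentially unique optimal auxiliaries (Definition~\ref{def:rigid}). Both $U$ and $V$ may be nontrivial.
\item Theorem~\ref{thm:generic} shows that almost every source is rigid if $|\mc X|=2$ or $|\mc Y|+|\mc Z|\ge2|\mc X|^3+5$.
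\item Theorem~\ref{thm:fail} shows that the uniqueness assumption cannot be dropped. For one source with positive channels, and small $\eps$, auxiliaries defined on pairs of samples give a larger coefficient than all single-letter ones.
\end{itemize}
The main contribution is the converse. Starting from any protocol of nearly optimal rate, we construct sequences $U^n$ and $V^n$ that Alice can compute, and that govern the fluctuations of both Bob's and Eve's information about the key.

\vspace{1mm}\noindent{\bf Related Works.}
Hayashi, Tyagi and Watanabe \cite{HTW} found the second-order term of interactive SKA for degraded sources. Cheng and Gao \cite{CG} and Wilde \cite{Wilde} proved one-way lower bounds with two separate Gaussian terms. Second-order one-way SKA is also the subject of \cite{PS}, whose text we could not consult. The closest work is by Cao \cite{Cao}, who obtains matching one-way bounds for strictly positive degraded observations and for erasures, with a limit on the public rate. That paper lists nondegraded observations among the cases it leaves undetermined. Two ideas used below appear there: a randomized threshold chosen from Alice's data, and the extraction of such a threshold in the converse by a change of coupling.

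We also use the hybrid key of \cite{HTW}, change of measure as in \cite{TW}, and the description of auxiliaries by posterior distributions \cite{Nair}. Zhou \cite{Zhou} uses posteriors and an optimality gap in a second-order converse for Wyner--Ziv coding. Our interpolation between Bob and Eve is a continuous form of the sum identity of \cite{CK}, in the manner of EXIT functions \cite{AKB}. The appendix adapts the semigroup method of \cite{Ledoux} to an isoperimetric estimate of the kind in \cite{Tal}.

\vspace{1mm}\noindent{\bf Organization.}
Sections~\ref{sec:back} and~\ref{sec:cap} contain the definitions. Section~\ref{sec:prot} gives the protocol and the main theorem, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:rigid} examines rigidity, and Section~\ref{sec:comp} compares the results with earlier ones.

\section{Background}\label{sec:back}

\subsection{Notations and definitions}
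Logarithms are in base 2. The alphabets $\mc X,\mc Y,\mc Z$ are finite and disjoint, with at least two letters each, and $P_X$ has full support. Put $d=|\mc X|$, $W_Y=P_{Y|X}$ and $W_Z=P_{Z|X}$. A source is \emph{positive} if all entries of $W_Y$ and $W_Z$ are positive. The simplex of distributions on $\mc X$ is $\mc P$. A function $\xi$ on $\mc X$ is identified with the linear function $\xi(p)=\sum_xp(x)\xi(x)$. For uniformly bounded sequences of random variables (RVs), $A\approx B$ means that $A-B\to0$ in probability.

We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $\phi$ is a function of independent RVs, and $\phi_j$ is a function of all but the $j$th, then $\Var\phi\le\sum_j\E(\phi-\phi_j)^2$.

\subsection{Universal Hash Functions}
A random map $h_S$ into a set of size $m$ is 2-universal if any two distinct inputs collide with probability at most $1/m$. Multiplication by a uniform binary matrix is an example. We need the leftover hash lemma \cite{ILL} for a nonnegative measure $\pi$ of total mass $|\pi|$:
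\begin{equation}\label{eq:lhl}
\E\sum_k\Big|\pi(h_S^{-1}(k))-\frac{|\pi|}{m}\Big|\le\Big(m\sum_a\pi(a)^2\Big)^{1/2}.
\end{equation}
It follows from Cauchy--Schwarz and the bound $\E\sum_k\pi(h_S^{-1}(k))^2\le\sum_a\pi(a)^2+|\pi|^2/m$.

\subsection{SKA in Source Model}
Alice computes a discrete message $F$ and a key $K_A$ from $X^n$ and local randomness. Bob computes $K_B$ from $(F,Y^n)$ and local randomness. Public seeds are part of $F$.

\begin{definition}[\cite{HTW,SPS}]\label{def:sk}
The protocol gives an $(\eps,\sigma)$-secret key of length $\log|\mc K|$ if some RV $K$ on $\mc K$ satisfies $\Pr(K_A=K_B=K)\ge1-\eps$, and $P_{KFZ^n}$ is within statistical distance $\sigma$ of $\mathrm{unif}_{\mc K}\times P_{FZ^n}$. The supremum of such lengths is $S_n=S^{ow}_{\eps,\sigma}(X^n,Y^n|Z^n)$.
\end{definition}

\section{One-way Secret Key Capacity}\label{sec:cap}

Let $f(p)=H(pW_Y)-H(pW_Z)$. A \emph{splitting} of $p\in\mc P$ is the law of a pair $(v,u)$ of random points of $\mc P$ with $\E v=p$ and $\E[u|v]=v$. Its \emph{value} is $\E[f(v)-f(u)]$. Splittings form a weakly compact convex set, so the largest value $C(p)$ is attained and is concave in $p$. A finitely supported splitting of $P_X$ defines auxiliaries by $V=v$, $U=(v,u)$ and $P_{X|U}=u$, and its value is $H(U|V,Z)-H(U|V,Y)$. Conversely, auxiliaries define the splitting $(P_{X|V},P_{X|U})$.

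Choose a linear function $\lambda$ with $\lambda(p)\ge C(p)$ on $\mc P$ and equality at $P_X$. Let $g(p)$ be the largest value among splittings with $v=p$. Then $g$ is upper semicontinuous, $0\le g\le\lambda$, and $f-g$ is the convex envelope of $f$. The \emph{gap} of a splitting is $\E[\lambda(v)-f(v)+f(u)]$. We have
\begin{equation}\label{eq:gap}
\E[\lambda(v)-f(v)+f(u)\,|\,v]\ge\lambda(v)-g(v)\ge0.
\end{equation}
A splitting of $P_X$ has the largest value exactly when its gap is zero. We then call it \emph{optimal}.

Call a splitting \emph{basic} if $v$ takes at most $d$ values and, given each of them, $u$ takes at most $d$ values. Extreme points of the set of optimal splittings are basic. Indeed, if $v$ has more than $d$ support points, some bounded nonzero $\phi$ has $\E[\phi(v)v]=0$. Reweighting by $1\pm\eta\phi(v)$, for small $\eta$, gives two other optimal splittings. The same argument applies to $u$ given $v$. In particular, $C(P_X)$ is the capacity $C$ in \eqref{eq:cap}.

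For a finitely supported optimal splitting $\mu$, put
\[
\imath_Y=\log\frac{uW_Y(Y)}{vW_Y(Y)},\qquad h_Y=-\log P(U|V,Y)=-\log P(U|V)-\imath_Y,
\]
and define $\imath_Z$ and $h_Z$ in the same way.

\begin{lemma}\label{lem:kkt}
$\E[h_Z-h_Y|X,U]=\E[\imath_Y-\imath_Z|X,U]=\lambda(X)$.
\end{lemma}
\begin{proof}
View $H(U|V,Z)-H(U|V,Y)-\E\lambda(X)$ as a function of the matrix $P_{XU}$, with the map from $U$ to $V$ fixed. Extend it homogeneously to nonnegative matrices. It is nonpositive, and it vanishes at the optimum. So its partial derivative in each positive entry $(x,a)$ is zero. That derivative is $\E[h_Z-h_Y|X=x,U=a]-\lambda(x)$.
\end{proof}

\begin{definition}\label{def:L}
Let $N_0$ and $(N_1,N_2)$ be centered Gaussian, with variance $\Var\lambda(X)$ and covariance matrix $\Sigma=\E\Cov((\imath_Y,\imath_Z)|X,U)$ respectively. A number $L$ is \emph{feasible} if there is an RV $\tau\in[-\infty,\infty]$ such that $(N_0,\tau)$ is independent of $(N_1,N_2)$ and
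\begin{equation}\label{eq:feas}
\Pr(N_1\le\tau)\ge1-\eps,\qquad\Pr(N_1\le\tau\le N_0+N_2-L)\ge1-\eps-\sigma.
\end{equation}
The supremum of the feasible numbers is $\Lambda_\mu$.
\end{definition}

Here $N_0$ is the fluctuation that Alice sees, $N_1$ and $N_2$ are the remaining fluctuations of Bob's and Eve's uncertainty, and $\tau$ is Alice's margin. If $\eps,\sigma>0$ and $\eps+\sigma<1$, then $\Lambda_\mu$ is finite. A large constant $\tau$ bounds it below, and the second condition in \eqref{eq:feas} bounds it above.

\begin{definition}\label{def:rigid}
In a splitting, a value of $v$ is \emph{inactive} if $u=v$ almost surely given that value, and \emph{active} otherwise. The \emph{active part} is the restriction of the law of $(v,u)$ to active values of $v$. A source is \emph{rigid} if it is positive and all its optimal splittings have the same active part.
\end{definition}

On inactive values $\imath_Y=\imath_Z=0$. So for a rigid source $\Lambda_\mu$ does not depend on $\mu$, and we write $\Lambda$.

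\section{$\PA$: A One-message SKA Protocol With Adaptive Hash Length}\label{sec:prot}

We modify the protocol of \cite{SPS} by letting Alice choose the length of the reconciliation hash after seeing her data. Write $h_{Y,j}$ and $\imath_{Y,j}$ for the values at the $j$th sample, and put
\begin{equation}\label{eq:N}
N_{0,n}=\frac1{\sqrt n}\sum_j(\lambda(X_j)-C),\qquad
N_{1,n}=\frac1{\sqrt n}\sum_j\big(\E[\imath_{Y,j}|X_j,U_j]-\imath_{Y,j}\big).
\end{equation}
Define $N_{2,n}$ like $N_{1,n}$, with $Z$ in place of $Y$.

\vspace{1mm}\noindent\textbf{Protocol $\PA$.} The public parameters are $\mu$, the key length $\ell$, and the conditional law of a bounded RV $\tau_n$ given $N_{0,n}$.
\begin{enumerate}
\item Alice passes $X^n$ through $P_{U|X}$ to obtain $(U^n,V^n)$. She draws $\tau_n$ and sets
\[
T=\max\Big\{0,\Big\lceil\sum_j\E[h_{Y,j}|X_j,U_j]+\sqrt n\,\tau_n+\log n\Big\rceil\Big\}.
\]
\item She draws uniform binary matrices $S$ and $S'$ with $T$ and $\ell$ rows, acting on a binary encoding of $U^n$. She sends $F=(V^n,T,S,S',h_S(U^n))$.
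\item Bob looks for a sequence $\hat U^n$ with the received hash value and $-\log P(\hat U^n|V^n,Y^n)\le T-\log n$.
\item The keys are $K_A=h_{S'}(U^n)$ and $K_B=h_{S'}(\hat U^n)$. If Bob finds no unique candidate, $K_B$ is arbitrary.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\eps,\sigma>0$ and $\eps+\sigma<1$.
\begin{enumerate}
\item[(i)] For every finite IID source and every finitely supported optimal splitting $\mu$, Protocol $\PA$ gives an $(\eps,\sigma)$-secret key of length at least $nC+\Lambda_\mu\sqrt n-o(\sqrt n)$. Moreover $S_n\le nC+O(\sqrt n)$.
\item[(ii)] If the source is rigid, then
\[
S_n=nC+\Lambda\sqrt n+o(\sqrt n).
\]
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:conv}. Both directions use the following fact. Suppose that Alice's data determine $X^n$, $U^n$ and $\tau_n$, and that the joint type of $(X^n,U^n)$ tends to $P_{XU}$ in probability. Given her data, $(N_{1,n},N_{2,n})$ is a normalized sum of independent bounded centered vectors, and its covariance tends to $\Sigma$ in probability. By the central limit theorem, every subsequential limit in law of
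\begin{equation}\label{eq:clt}
(N_{0,n},\tau_n,N_{1,n},N_{2,n})
\end{equation}
has the Gaussian laws and the independence required in Definition~\ref{def:L}.

\begin{proof}[Proof of the lower bound]
\emph{Reliability.} Let $\mc B=\{\sum_jh_{Y,j}\le T-\log n\}$. At most $2^T/n$ sequences pass Bob's likelihood test, so $\Pr(\mc B,K_A\ne K_B)\le1/n$.

\emph{Key secrecy.} Let $\mc E=\{\sum_jh_{Z,j}\ge T+\ell+4\log n\}$. Given $(V^n,Z^n)$, the measure $\pi(\cdot)=\Pr(U^n=\cdot\,,T=m,\mc E\,|\,V^n,Z^n)$ has entries at most $2^{-m-\ell}n^{-4}$. For the combined hash of $m+\ell$ bits, the right side of \eqref{eq:lhl} is at most $n^{-2}$. Summing over the $O(n)$ values of $T$ and using the triangle inequality gives
\begin{equation}\label{eq:sec}
\sum_{k,\varphi,z}\big|\Pr(K_A=k,F=\varphi,Z^n=z,\mc E)-2^{-\ell}\Pr(F=\varphi,Z^n=z,\mc E)\big|=O(1/n).
\end{equation}
On an enlarged probability space there is therefore an event $\mc G\subseteq\mc E\cap\{K_A=K_B\}$, of probability at least $\Pr(\mc B\cap\mc E)-O(1/n)$, such that
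\[
\Pr(K_A=k,F=\varphi,Z^n=z,\mc G)\le2^{-\ell}P_{FZ^n}(\varphi,z)\quad\text{for all }k,\varphi,z.
\]
Put $K^*=K_A$ on $\mc G$. Off $\mc G$, draw $K^*$ in proportion to the slack in this inequality. Then $K^*$ is uniform and independent of $(F,Z^n)$.

Let $K=K_A$ on a part of $\{K_A=K_B\}\setminus\mc G$ of probability $\sigma$, or on all of that event if its probability is smaller. Let $K=K^*$ elsewhere. Then $K$ meets the secrecy condition, and
\begin{equation}\label{eq:succ}
\Pr(K=K_A=K_B)\ge\min\{\Pr(\mc B),\ \Pr(\mc B\cap\mc E)+\sigma\}-O(1/n).
\end{equation}

\emph{Choice of parameters.} Let $L$ be feasible with margin $\tau$, and let $\eta>0$. We claim that some bounded margin $\tau'$ satisfies
\begin{equation}\label{eq:strict}
\Pr(N_1<\tau')>1-\eps,\qquad\Pr(N_1<\tau'<N_0+N_2-L+2\eta)>1-\eps-\sigma.
\end{equation}
If $N_1=0$, take $\tau'=\eta$. The probability $\Pr(N_0+N_2>L-\eta)$ either equals one or exceeds $\Pr(N_0+N_2\ge L)$, so \eqref{eq:strict} holds. Otherwise consider $\tau+\eta$. Given $N_0$ and a finite $\tau$, the support of $\max\{N_1-\tau,\ \tau-N_0-N_2+L\}$ is an interval unbounded above. If this maximum is nonpositive with positive probability, it also lies in $(0,\eta)$ with positive probability. This gives the second inequality. The first holds because $\tau$ is finite with positive probability. Both survive truncation at a large constant.

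Since $N_{0,n}$ converges in law to $N_0$, Alice can generate $(N_0,\tau')$ from $N_{0,n}$ so that $N_0-N_{0,n}\to0$ in probability. She uses $\tau_n=\tau'$ and $\ell=\lfloor nC+(L-2\eta)\sqrt n\rfloor$; if this is negative there is nothing to prove. The maximum with $0$ in step 1 has no effect with probability tending to one, since either $\tau'>0$ or $H(U|V,Y)>0$. Then $N_{1,n}\le\tau_n$ implies $\mc B$, and by Lemma~\ref{lem:kkt}, $\tau_n\le N_{0,n}+N_{2,n}-L+2\eta-o(1)$ implies $\mc E$. By \eqref{eq:clt} and \eqref{eq:strict}, the bound \eqref{eq:succ} exceeds $1-\eps$ for large $n$. Finally let $L\uparrow\Lambda_\mu$ and $\eta\downarrow0$.
\end{proof}

\section{Optimality of the Protocol}\label{sec:conv}

A \emph{configuration} is any RV $\Omega=(K,F,X^n)$, with $K$ finite and $F$ discrete, together with outputs $(Y^n,Z^n)$ obtained from $X^n$ by a memoryless channel with marginals $W_Y$ and $W_Z$. Here $X^n$ need not be IID. For an observation $O$, put
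\[
\Phi(O)=\log P(K|F,O),\qquad\Xi=\Phi(Y^n)-\Phi(Z^n).
\]
A long secret key forces $\Xi$ to be large. Our aim is to bound $\Xi$ by a sum whose terms are independent given $\Omega$.

\subsection{Interpolating between Eve and Bob}
Let $\omega_1,\dots,\omega_n$ be uniform on $[0,1]$ and independent of each other and of everything else. Let $O^t_j=Y_j$ if $\omega_j\le t$, and $O^t_j=Z_j$ otherwise. Let $O^{t,r}$ be $O^t$ with each coordinate erased independently with probability $r$. Let $J$ be an independent uniform index; the subscript $-J$ omits that coordinate. The posteriors
\[
v^r=\Pr(X_J=\cdot\,|J,F,O^{t,r}_{-J}),\qquad u^r=\Pr(X_J=\cdot\,|J,K,F,O^{t,r}_{-J})
\]
form a splitting of $P_{X_J}$. Denote its gap by $\gamma(t,r)$. Put $C_n=\E\lambda(X_J)$ and
\[
I_Y=\E[H(v^rW_Y)-H(u^rW_Y)]=I(K;Y_J|J,F,O^{t,r}_{-J}),
\]
and define $I_Z$ likewise. Differentiating $\Psi(t,r)=-H(K|F,O^{t,r})/n$ one coordinate at a time gives
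\begin{equation}\label{eq:der}
\partial_t\Psi=(1-r)(I_Y-I_Z)=(1-r)(C_n-\gamma(t,r)),\qquad\partial_r\Psi=-tI_Y-(1-t)I_Z.
\end{equation}
Integrating at $r=0$ shows that every configuration satisfies
\begin{equation}\label{eq:weak}
\E\Xi=H(K|F,Z^n)-H(K|F,Y^n)\le\E\sum_j\lambda(X_j).
\end{equation}

\begin{lemma}\label{lem:crude}
The following hold for every configuration, with $c$ depending only on the alphabets.
\begin{enumerate}
\item[(a)] $\E\Var(\Xi|\Omega)\le cn$.
\item[(b)] Let $\mc A$ be an event determined by $\Omega$, and let primes refer to the configuration conditioned on $\mc A$. With $m=-\log\Pr(\mc A)$, we have $\E'\Xi\le\E'\Xi'+m$ and $\E'|\Xi-\Xi'|\le2m+4$.
\item[(c)] For $s<t$, put $R=\Phi(O^t)-\Phi(O^s)-\sum_{j:s<\omega_j\le t}\lambda(X_j)$. Then $\E(\E[R|\Omega])^+\le2$ and $\E R^+\le2+\sqrt{c(t-s)n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Bayes' rule,
\begin{equation}\label{eq:bayes}
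\Phi(O)-\Phi(O_{-j})=\log P(O_j|K,F,O_{-j})-\log P(O_j|F,O_{-j}).
\end{equation}
Each term on the right has bounded second moment, since $x\log^2x$ is bounded on $[0,1]$. Apply Efron--Stein, given $\Omega$, to $\Phi(Y^n)$ and to $\Phi(Z^n)$.

(b) The mean $\E'[\Phi'(Y^n)-\Phi(Y^n)]$ is a conditional relative entropy, so it lies in $[0,m]$. The negative part of a log-likelihood ratio has mean at most $1$. The same holds for $Z^n$, and both claims follow.

(c) First let $s=0$ and $t=1$. Applying (b) and \eqref{eq:weak} to $\mc A=\{\E[R|\Omega]\ge x\}$ gives $\Pr(\mc A)\le2^{-x}$. This proves the first bound, and (a) then gives the second. In general, fix $\omega^n$ and apply this case to the coordinates with $s<\omega_j\le t$, treating the other observations as part of $F$. Then use Jensen's inequality.
\end{proof}

\subsection{The effect of a few erasures}
From here through Proposition~\ref{prop:lin}, the source is rigid. A sequence of configurations is \emph{efficient} if the type of $X^n$ tends to $P_X$ in probability and $\E\Xi\ge nC-o(n)$.

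Unless a value is specified, $t$ is now an independent RV with density $w(t)=6t(1-t)$, and all posteriors are also conditioned on $t$. Put $\gamma(r)=\int w(t)\gamma(t,r)\,dt$. We write $o_*(1)$ for a quantity whose absolute value vanishes under $\lim_{\rho\downarrow0}\limsup_n$.

\begin{lemma}\label{lem:erase}
For an efficient sequence, $\gamma(0)\to0$ and $\sup_{r\le\rho}\gamma(r)=\rho\,o_*(1)$.
\end{lemma}
\begin{proof}
Efficiency and \eqref{eq:der} give $\int\gamma(t,0)\,dt\to0$. Since $\partial_r\Psi$ is bounded, $\int\gamma(t,r)\,dt\le o(1)+O(r)$ for $r\le1/2$. By rigidity, $I_Y$ and $I_Z$ take the same values $I_Y^*$ and $I_Z^*$ on all optimal splittings, and $I_Y^*-I_Z^*=C$. By compactness, they are close to these values on any splitting with small gap and mean close to $P_X$. Hence
\[
\sup_{r\le\rho}\int\big(|I_Y-I_Y^*|+|I_Z-I_Z^*|\big)\,dt=o_*(1).
\]
Integration by parts in \eqref{eq:der} gives $(1-r)(C_n-\gamma(r))=-\int w'\Psi\,dt$. Uniformly for $r\le\rho$, the derivative of the right side in $r$ is
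\[
\int w'(t)(tC+I_Z^*)\,dt+o_*(1)=-C+o_*(1).
\]
Therefore $(1-r)\gamma(r)=\gamma(0)+r(C-C_n)+r\,o_*(1)$, and $C_n\to C$.
\end{proof}

The next lemma turns a bound of this order into independence from the channel noise. If a two-valued posterior depended on the noise, erasing a fraction $\rho$ of the observations would leave it undecided with probability of order at least $\rho$. The proof is in the appendix.

\begin{lemma}\label{lem:stab}
Consider a sequence of configurations with positive channels. Let $G$ be a function of $\Omega$, let $\xi$ be a uniformly bounded function of $(\Omega,J)$, and put $M^r=\E[\xi|J,t,G,O^{t,r}_{-J}]$. Suppose that for every $\eta>0$,
\[
\sup_{r\le\rho}\Pr\big(\dist(M^r,\{0,1\})>\eta\big)=\rho\,o_*(1).
\]
Then $M^0\approx\E[M^0|\Omega,J,t]$.
\end{lemma}

\subsection{Recovering the auxiliaries}
The active part is finitely supported, since a basic optimal splitting exists. Let its atoms be $(v_a,u_{ab})$, with $a\ge1$ and masses $p_{ab}$, and put $p_a=\sum_bp_{ab}$. Let $\mc X_0$ be the support of $P_0=P_X-\sum_ap_av_a$, and let $\mc P_0$ be the set of distributions on $\mc X_0$, which may be empty. Every optimal splitting is supported on
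\[
\mc C=\{(v_a,u_{ab})\}_{a,b}\cup\{(p,p):p\in\mc P_0\}.
\]
Let $\mc H$ be the convex hull of $\mc P_0$ and the $v_a$. Let $\mc H_a$ be the convex hull of $\{u_{ab}\}_b$.

\begin{lemma}\label{lem:geom}
(a) There are linear functions $\beta_a$ that vanish on $\mc P_0$ and satisfy $\beta_a(v_{a'})=\one\{a=a'\}$. If $v\in\mc H$ and $g(v)=\lambda(v)$, then $v\in\mc P_0$ or $v$ is one of the $v_a$.

(b) There are linear functions $\beta_{ab}$ and $f_a$ with $\beta_{ab}(u_{ab'})=\one\{b=b'\}$ and $f_a(u_{ab})=f(u_{ab})$. At all other points of $\mc H_a$, $f>f_a$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:gap}, $\lambda$ vanishes at inactive values, and so on $\mc X_0$. Also $\lambda(v_a)>0$, since otherwise $v_a$ could be made inactive with zero gap. Suppose $\sum_ac_av_a$ is supported on $\mc X_0$. Replacing $p_a$ by $p_a+\eta c_a$, for small $\eta$, and compensating in $P_0$ keeps the gap zero. Rigidity forces all $c_a=0$, so the $\beta_a$ exist.

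Now let $v\in\mc H\setminus\mc P_0$ satisfy $g(v)=\lambda(v)$. Then $g(v)>0$. Give $v$ a small mass, taken from the $v_a$ and from $P_0$, and split it optimally. The gap stays zero and $v$ is active, so $v$ is one of the $v_a$.

(b) A linear dependence among the $u_{ab}$, for fixed $a$, would let us perturb the masses $p_{ab}$ in two opposite directions. Both results would be optimal, contrary to rigidity. If $f\le f_a$ at another point of $\mc H_a$, merging a little mass into that point would give a different optimal active part.
\end{proof}

\begin{proposition}\label{prop:lab}
For an efficient sequence there are labels $(A_j,B_j)_{j\le n}$, determined by $\Omega$, with the following properties. We have $(v^0,u^0)\approx(v_a,u_{ab})$ on $\{A_J=a,B_J=b\}$ for $a\ge1$, and $u^0\approx v^0$ on $\{A_J=0\}$. Moreover, the joint type $\mathsf T$ of $(X^n,A^n,B^n)$ satisfies $\mathsf T(x,a,b)\approx p_{ab}u_{ab}(x)$ for $a\ge1$.
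\end{proposition}
\begin{proof}
Write $(v,u)=(v^0,u^0)$. Call a sequence of RVs \emph{sharp} if its distance from $\{0,1\}$ tends to zero in probability. For any efficient sequence, every limit law of $(v,u)$ is optimal, so $\dist((v,u),\mc C)\approx0$. On $\mc C$, the functions $\beta_a(v)$ and $\beta_a(v)\beta_{ab}(u)$ are the indicators of $v=v_a$ and of $(v,u)=(v_a,u_{ab})$. Hence they are sharp.

We use the following rule for bounded $\xi$.
\begin{quote}
$(*)$ If $M=\E[\xi|\mc F]\approx\one_{\mc A}$, if $M'=\E[\xi|\mc F']$ is sharp, and if $\mc A\in\mc F'$, then $M'\approx\one_{\mc A}$.
\end{quote}
Indeed $\E(M'-\one_{\mc A})^2=\E M'^2-2\E[\xi\one_{\mc A}]+\Pr(\mc A)$. Each of $\E M'^2$, $\Pr(\mc A)$ and $\E[\xi\one_{\mc A}]=\E M^2+o(1)$ equals $\E\xi+o(1)$. Taking $\mc A=\{M>1/2\}$ shows also that sharp conditional expectations over nested $\sigma$-fields agree asymptotically.

\emph{Step 1: the labels $A_j$.} Since $v^r$ is a conditional expectation of $v$, Jensen's inequality gives $\sup_r\E\dist(v^r,\mc H)\to0$. Also $\E[\lambda(v^r)-g(v^r)]\le\gamma(r)$. By Lemma~\ref{lem:geom}(a), the lower semicontinuous function $\dist(p,\mc H)+\lambda(p)-g(p)$ has a positive minimum on the compact set where $\dist(\beta_a(p),\{0,1\})\ge\eta$. Markov's inequality and Lemma~\ref{lem:erase} now verify the hypothesis of Lemma~\ref{lem:stab} for $\xi=\beta_a(X_J)$ and $G=F$.

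Thus there is a function $A(\Omega,J,t)$ with $\beta_a(v)\approx\one\{A=a\}$ for all $a\ge1$; the value $A=0$ covers the remaining case. Since $w>0$ on $(0,1)$, we can choose constants $s_n\to0$ such that this also holds given $t=s_n$. Put $A_j=A(\Omega,j,s_n)$. These labels can be guessed from $(F,O^{s_n})$ with vanishing average error. By Fano's inequality,
\[
H(A^n|F,Z^n)\le H(A^n|F,O^{s_n})+H(O^{s_n}|Z^n)=o(n).
\]
So the sequence remains efficient when $F$ is replaced by $\bar F=(F,A^n)$. Denote its posteriors by $\bar v,\bar u$. Two applications of $(*)$ give, for random $t$,
\begin{equation}\label{eq:A}
\one\{A_J=a\}\approx\beta_a(\bar v)\approx\beta_a(v).
\end{equation}

\emph{Step 2: the labels $B_j$.} Fix $a\ge1$ and put $\one_a=\one\{A_J=a\}$, which is a function of $(J,\bar F)$. On this event $\bar v\approx v_a$ and $\dist(\bar u,\mc H_a)\approx0$. By Jensen's inequality the same holds for $\bar v^r$ and $\bar u^r$, uniformly in $r$. The conditional gap on the complementary event is nonnegative, so
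\[
\bar\gamma(r)\ge\E[\one_a\,(f-f_a)(\bar u^r)]+\E[\one_a\,(\lambda-f+f_a)(\bar v^r)].
\]
The last term is $o(1)$, because $\lambda(v_a)=f(v_a)-f_a(v_a)$. Since $f\ge f_a$ on $\mc H_a$, it follows that
\[
\E\big[\one_a\big(\dist(\bar u^r,\mc H_a)+(f-f_a)^+(\bar u^r)\big)\big]\le\bar\gamma(r)+o(1).
\]
As in Step 1, Lemmas~\ref{lem:geom}(b) and~\ref{lem:erase} show that Lemma~\ref{lem:stab} applies to $\xi_{ab}=\one_a\beta_{ab}(X_J)$ and $G=(K,\bar F)$. This time choose constants $t_n\to1$. We obtain labels $B_j$, determined by $\Omega$, such that $\one_a\beta_{ab}(\bar u)\approx\one\{A_J=a,B_J=b\}$ given $t=t_n$. Set $B_j=0$ when $A_j=0$. Fano's inequality gives $H(B^n|K,\bar F,Y^n)=o(n)$.

\emph{Step 3: consistency.} Put $\hat K=(K,B^n)$ and $\hat F=(\bar F,\mathsf T)$. This lowers $\E\Xi$ by at most $H(\mathsf T)+H(B^n|K,\bar F,Y^n)=o(n)$, so the sequence is again efficient. By $(*)$, its posteriors satisfy $\beta_a(\hat v)\approx\one_a$. Hence $\one_a\beta_{ab}(\hat u)$ is sharp, and $(*)$ gives
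\[
\one_a\beta_{ab}(\hat u)\approx\one\{A_J=a,B_J=b\}.
\]
By \eqref{eq:A}, $\E[\xi_{ab}|J,t,K,F,O^t_{-J}]\approx\beta_a(v)\beta_{ab}(u)$, which is sharp. By the nested case of $(*)$, it too agrees asymptotically with $\one\{A_J=a,B_J=b\}$. This proves the claims about $(v,u)$.

Given $\mathsf T$, the triple $(X_J,A_J,B_J)$ has law $\mathsf T$. Averaging $\hat u$ and $\hat v$ given $\mathsf T$ therefore yields
\[
\mathsf T(\cdot,a,b)\approx\mathsf T_{AB}(a,b)\,u_{ab},\qquad
\mathsf T_{XA}(\cdot,a)\approx\mathsf T_A(a)\,v_a,\qquad
\mathsf T_A(a)\approx\beta_a(\mathsf T_X)\approx p_a.
\]
Sum the first relation over $b$, compare it with the second, and apply $\beta_{ab}$. This gives $\mathsf T_{AB}(a,b)\approx p_a\beta_{ab}(v_a)=p_{ab}$.
\end{proof}

Take $U_j=(A_j,B_j)$ and $V_j=A_j$. The joint type of $(X^n,U^n)$ then tends to $P_{XU}$ for the optimal splitting whose inactive values are merged into one. Define $N_{1,n}$ and $N_{2,n}$ by \eqref{eq:N}, with $\imath_{Y,j}=\imath_{Z,j}=0$ when $A_j=0$.

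\begin{proposition}\label{prop:lin}
For an efficient sequence, $\Xi\le nC+\sqrt n\,(N_{0,n}-N_{1,n}+N_{2,n})+o_P(\sqrt n)$.
\end{proposition}
\begin{proof}
Choose constants $s_n\to0$ and $t_n\to1$ such that the conclusions of Proposition~\ref{prop:lab} hold given $t=s_n$ and given $t=t_n$. Let $O=O^{t_n}$. Let $\psi_j$ be $\imath_{Y,j}$ if $O_j=Y_j$, and $\imath_{Z,j}$ otherwise.

On $\{J=j\}$, the increment \eqref{eq:bayes} equals $\log(uW(O_j)/vW(O_j))$, where $W$ is the corresponding channel. By positivity this is a bounded continuous function of $(v,u)$. Efron--Stein and Proposition~\ref{prop:lab} give
\[
\E\Var\Big(\Phi(O)-\sum_j\psi_j\,\Big|\,\Omega\Big)\le\sum_j\E\big(\Phi(O)-\Phi(O_{-j})-\psi_j\big)^2=o(n).
\]
The conditional variance of $\sum_j(\psi_j-\imath_{Y,j})$ is $O((1-t_n)n)$. Hence
\[
\Phi(O^{t_n})=\E[\Phi(O^{t_n})|\Omega]-\sqrt n\,N_{1,n}+o_P(\sqrt n).
\]
The same holds with $s_n$ and $N_{2,n}$. By the first bound of Lemma~\ref{lem:crude}(c), the difference of the two conditional means is at most $(t_n-s_n)\sum_j\lambda(X_j)+O_P(1)$. By the second bound and Chebyshev's inequality,
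\[
\Phi(Y^n)-\Phi(O^{t_n})+\Phi(O^{s_n})-\Phi(Z^n)\le(1-t_n+s_n)\sum_j\lambda(X_j)+o_P(\sqrt n).
\]
Adding these estimates proves the claim.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}
Take any protocol that gives an $(\eps,\sigma)$-secret key $K$ of length $\ell$, and use the configuration $\Omega=(K_A,F,X^n)$. Put
\[
\mc B=\{\Phi(Y^n)\ge-\log n\},\qquad\mc E=\{\Phi(Z^n)\le\log n-\ell\}.
\]
Bob makes one guess, so $\Pr(K_A=K_B,\mc B^c)\le1/n$. Given $(F,Z^n)$, fewer than $2^\ell/n$ values of $K_A$ have posterior above $n2^{-\ell}$. By secrecy, $K$ is one of these values with probability at most $\sigma+1/n$. Thus
\begin{equation}\label{eq:BE}
\Pr(\mc B)\ge1-\eps-1/n,\qquad\Pr(\mc B\cap\mc E)\ge1-\eps-\sigma-2/n.
\end{equation}
On $\mc B\cap\mc E$ we have $\Xi\ge\ell-2\log n$. Lemma~\ref{lem:crude}(c) gives $\E(\Xi-nC)^+=O(\sqrt n)$ for every source. Hence $\ell\le nC+O(\sqrt n)$, which completes part (i).

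For (ii), suppose that $\ell\ge nC+L\sqrt n$ along a subsequence. We show that $L$ is feasible. Let $\widetilde\Pr$ be the law with the same marginals for $(\Omega,Y^n)$ and $(\Omega,Z^n)$, under which $Y^n$ and $Z^n$ are independent given $\Omega$.

Put $\mc A=\{\E[\Xi|\Omega]\ge nC-n^{3/4}\}$. By Lemma~\ref{lem:crude}(a), the event $\mc B\cap\mc E\cap\mc A^c$ has vanishing probability under both laws. So $\Pr(\mc A)$ is bounded away from zero, by \eqref{eq:BE}. By Lemma~\ref{lem:crude}(b), the configurations conditioned on $\mc A$ are efficient, and conditioning changes $\Xi$ by $O_P(1)$.

On $\mc A$, use the labels of Proposition~\ref{prop:lab}. On $\mc A^c$, choose $U^n$ as a function of $X^n$ by rounding $P_{U|X}$ to a conditional type. Proposition~\ref{prop:lin} gives positive $\eta_n\to0$ such that
\begin{equation}\label{eq:prod}
\widetilde\Pr\big(\mc B,\ \mc E,\ N_{1,n}>N_{0,n}+N_{2,n}-L+\eta_n\big)\le\eta_n^2.
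\end{equation}
Define a function of $\Omega$ by
\[
\tau_n=\inf\{x:\Pr(\mc B,N_{1,n}>x\,|\,\Omega)\le\eta_n\}.
\]
Then $\Pr(\mc B,N_{1,n}>\tau_n)\le\eta_n$. When $\tau_n>-\infty$, we also have $\Pr(\mc B,N_{1,n}\ge\tau_n|\Omega)\ge\eta_n$. Conditional independence in \eqref{eq:prod} therefore gives
\begin{equation}\label{eq:Eve}
\Pr\big(\mc E,\ \tau_n>N_{0,n}+N_{2,n}-L+\eta_n\big)\le\eta_n.
\end{equation}
This event involves only $(\Omega,Z^n)$, so the bound holds under the true law. With \eqref{eq:BE} we obtain
\[
\Pr(N_{1,n}\le\tau_n)\ge1-\eps-o(1),\qquad
\Pr(N_{1,n}\le\tau_n\le N_{0,n}+N_{2,n}-L+\eta_n)\ge1-\eps-\sigma-o(1).
\]
Pass to a limit in \eqref{eq:clt}, using compactness of $[-\infty,\infty]$. The events in \eqref{eq:feas} are closed, so $L$ is feasible. \hfill$\square$

\begin{remark}\label{rem:KA}
Suppose that Definition~\ref{def:sk} is strengthened by requiring $K=K_A$. Then part (ii) holds with the second condition in \eqref{eq:feas} replaced by $\Pr(\tau\le N_0+N_2-L)\ge1-\sigma$. For the converse, use $\Pr(\mc E)\ge1-\sigma-1/n$ with \eqref{eq:Eve}. For the protocol, \eqref{eq:sec} bounds the secrecy error by $\Pr(\mc E^c)+O(1/n)$. If $C>0$, positivity gives $\Var N_1>0$. Both conditions then become strict for $L-2\eta$ if we use $\tau+\eta$ and replace it by $-\infty$ with small probability. If $C=0$, the coefficient is zero.
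\end{remark}

\section{Which Sources Are Rigid}\label{sec:rigid}

\begin{theorem}\label{thm:generic}
A positive source is rigid if (a) $f$ is strictly concave, or (b) all three alphabets are binary and $f$ is not affine. For every $P_X$ of full support, Lebesgue-almost every pair $(W_Y,W_Z)$ gives a rigid source if (c) $d=2$, or (d) $|\mc Y|+|\mc Z|\ge2d^3+5$.
\end{theorem}
\begin{proof}
(a) Every $v$ must be split into point masses. Then $g$ is strictly concave, so $v=P_X$.

(b) Identify $\mc P$ with $[0,1]$. If the two output laws have parameters $q=a+bp$ and $q'=a'+b'p$, then $f''$ has the sign of $b'^2q(1-q)-b^2q'(1-q')$. This is affine in $p$. The strictly concave case is (a), and strict convexity forces $u=v$. Otherwise we may assume that $f$ is strictly concave on $[0,s]$ and strictly convex on $[s,1]$.

An affine minorant touches $f$ at most at $0$ and at one point of $[s,1]$. So each $v$ has a unique optimal split. The convex envelope is affine on some $[0,s']$ with $s'>s$, and equals $f$ on $[s',1]$. Thus $g$ is strictly concave on $[0,s]$, strictly convex on $[s,s']$, and zero on $[s',1]$. Since $\lambda>0$ on $(0,1)$, it touches $g$ at most at one point of $[0,s]$ and at $1$. So the mean determines the law of $v$.

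\emph{A criterion.} For a splitting $\mu$, let $\nu_\mu$ be the law of $u$ minus the law of $v$. We claim that a positive source is rigid if $\nu_\mu$ is the same for all basic optimal $\mu$. By the Krein--Milman theorem, it is then the same for all optimal $\mu$.

Making the values with $g(v)=0$ inactive preserves optimality. It cannot change $\E\|u-v\|^2=\int\|p\|^2d\nu_\mu$, so these values were already inactive. Also $g(u)=0$ almost surely, since otherwise a further split would increase the value. Hence the law of the active $v$ is the restriction of $-\nu_\mu$ to $\{g>0\}$. Finally, at one active value, replace the conditional law of $u$ by that of another optimal splitting. Optimality is preserved, so $\nu_\mu$ is unchanged and the two conditional laws agree. This proves the claim.

For fixed $P_X$, the capacity is locally Lipschitz in the positive channels. By Rademacher's theorem it is differentiable almost everywhere. At such a point, the value of each optimal splitting, as a function of the channels, has the same gradient as the capacity. Let $\nu=\nu_\mu-\nu_{\mu'}$ for two finitely supported optimal splittings. Perturbing $W_Y$ within stochastic matrices shows that, for each $x$,
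\begin{equation}\label{eq:grad}
\int p(x)\ln\big(pW_Y(y)\big)\,d\nu(p)\quad\text{does not depend on }y.
\end{equation}
The same holds for $W_Z$.

(c) By (b) we may assume that one output alphabet, say $\mc Y$, has at least three letters. For almost every channel, the affine functions $p\mapsto pW_Y(y)$, $y=1,2,3$, have distinct zeros $c_y\notin[0,1]$. The measure $\nu$ annihilates affine functions. By \eqref{eq:grad}, it also annihilates $\phi(p)=\sum_{y=1}^3(a_y+b_yp)\ln|p-c_y|$ whenever $\sum a_y=\sum b_y=0$. Now
\[
\phi''(p)=\sum_y\Big(\frac{b_y}{p-c_y}-\frac{a_y+b_yc_y}{(p-c_y)^2}\Big)=\frac{\pi(p)}{\prod_y(p-c_y)^2}.
\]
Here $\deg\pi\le3$, because $\phi''=O(p^{-3})$ at infinity. The map $(a,b)\mapsto\pi$ is injective on a four-dimensional space, so every polynomial of degree at most three occurs. Put $\kappa(s)=\int(p-s)^+d\nu(p)$, so that $\int\phi''\kappa=0$. If $\kappa$ has at most three sign changes, we can choose $\pi$ with matching signs, and conclude that $\kappa=0$ and $\nu=0$.

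Call a maximal open interval on which the convex envelope of $f$ is affine a \emph{facet}. In an optimal splitting, a value $v$ outside all facets is inactive. A value in a facet is split among the zeros of $g$ in the closure of that facet, and these include its endpoints. Suppose the facet of an atom $v$ contained an interior zero of $g$. Compare splitting $v$ to the endpoints with merging a little of that mass into the interior zero. Both are optimal, and their $\kappa$ is nonzero and of one sign, which is impossible.

So every active $v$ of a basic optimal splitting is split to the endpoints of its facet. For two such splittings, $\kappa$ is piecewise linear and vanishes at every breakpoint other than their at most four values of $v$. It has at most three sign changes, so $\nu=0$ and the criterion applies.

(d) We count dimensions, as in Sontag's identifiability argument \cite{Sontag}. Let $w_y=W_Y(y|\cdot)$ and $\psi(w)=\int\ln\langle p,w\rangle\,d\nu(p)$. Summing \eqref{eq:grad} over $x$ gives $\psi(w_y)=\psi(w_1)$ for all $y$. If $\nu\ne0$, then $\psi$ is a nonconstant analytic function on the positive orthant, because the terms of its gradient have distinct poles. The first $|\mc Y|-1$ columns of $W_Y$ are free coordinates, and likewise for $W_Z$. So for fixed $\nu\ne0$, the channel pairs satisfying these equations have codimension at least $|\mc Y|+|\mc Z|-4$.

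A pair of basic splittings is described by $2d^3$ real numbers, namely two matrices $P_{XU}$. All the sets involved are definable in the real exponential field, which is o-minimal \cite{Wilkie}. For such sets, the dimension is at most that of the base plus the largest dimension of a fiber, and projections do not increase dimension \cite[Chapter 4]{vdD}. The exceptional channel pairs thus have codimension at least $|\mc Y|+|\mc Z|-4-2d^3\ge1$, and form a null set.
\end{proof}

When $f''$ changes sign in (b) and $P_X$ lies in $(s,1)$, the optimal $V$ is not constant. So Theorem~\ref{thm:main}(ii) covers nondegraded sources already for binary alphabets. We now show that positivity alone is not enough.

\begin{theorem}\label{thm:fail}
There is a positive source such that, for every $\sigma\in(0,1)$ and all sufficiently small $\eps>0$,
\[
\liminf_n\frac{S_n-nC}{\sqrt n}>\sup_\mu\Lambda_\mu,
\]
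where $\mu$ ranges over all finitely supported optimal splittings.
\end{theorem}
\begin{proof}
We use nats in this proof. Let $X=(X',R)$ be uniform on $\{1,\dots,5\}\times\{\pm1\}$, and toss an independent fair coin. On heads, Eve receives a blank, and Bob receives $X'$ through a positive $5$-ary symmetric channel $W'$ of mutual information $3/2<\ln5$. On tails, both receive the same bit $R'$, obtained by flipping $R$ with probability $(1-\delta)/2$. Then $f(p)=\frac12H(p_{X'}W')$ and $C=3/4$. A splitting is optimal exactly when $X'$ is uniform under $v$ and deterministic under $u$.

For such a splitting, write $\imath_Y=a+b$, where $a$ vanishes on tails and $b$ on heads. The conditional law of $a$ given $(X,U)$ is fixed, with mean $3/4$ and some variance $s^2>0$. On tails,
\[
b=\ln\frac{1+\delta m_uR'}{1+\delta m_vR'},
\]
where $m_p$ is the mean of $R$ under $p$. Put $e=\E(m_u-m_v)^2$. Uniformly over splittings, $\E\Var(b|X,U)=\frac12\delta^2e(1+O(\delta))$. Also $\E b$ is half an average binary relative entropy, so $\E b=\frac14\delta^2e(1+O(\delta))$. Since $ab=0$, for small $\delta$ we get
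\[
\Sigma_{11}=s^2+\E\Var(b|X,U)-\tfrac32\E b=s^2+\delta^2e\big(\tfrac18+O(\delta)\big)\ge s^2.
\]

For a pair of samples, take $V$ constant and $U=(X_1',X_2',R_1R_2)$. Then $\imath_Y=a_1+a_2+b$ and $\imath_Z=b$, where now $b=\ln(1+\delta^2R_1R_2R_1'R_2')$ on two tails and $b=0$ otherwise. The value is $2C$, which is optimal by \eqref{eq:weak}. As $\delta\to0$, $\Var b\sim\delta^4/4$ and $\E b\sim\delta^4/8$. For a small fixed $\delta$, the conditional variance of $\imath_Y$ is therefore
\[
2s_1^2:=2s^2+\Var b-3\E b<2s^2.
\]

Fix $\sigma$ and let $\eps\to0$. Theorem~\ref{thm:main}(i), applied to pairs with a constant $\tau$, bounds the lower limit from below by $-s_1Q^{-1}(\eps)-O(1)$. For single samples, $\Var(N_0+N_2)$ is bounded uniformly in $\mu$. So there is a constant $m$ such that \eqref{eq:feas} implies $\Pr(\tau\le m-L)\ge(1-\sigma)/2$ for small $\eps$. By independence, $\eps\ge\frac{1-\sigma}2Q((m-L)/\sqrt{\Sigma_{11}})$. Hence $\sup_\mu\Lambda_\mu\le m-sQ^{-1}(2\eps/(1-\sigma))$. The two quantiles tend to infinity with ratio tending to one, and $s_1<s$.
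\end{proof}

\section{Comparison with related protocols}\label{sec:comp}

\noindent\textbf{SPS19.} A hash of fixed length corresponds to one choice of $\tau$. Let $(N_0,N_3)$ be centered Gaussian with the covariance of $(\lambda(X),\E[h_Y|X,U])$, independent of $(N_1,N_2)$. By Lemma~\ref{lem:kkt}, $N_1+N_3$ and $N_0+N_2+N_3$ have variances $\Var h_Y$ and $\Var h_Z$. Taking $\tau=Q^{-1}(\eps)\sqrt{\Var h_Y}-N_3$ and using the union bound gives
\begin{equation}\label{eq:fixed}
\Lambda_\mu\ge-Q^{-1}(\eps)\sqrt{\Var h_Y}-Q^{-1}(\sigma)\sqrt{\Var h_Z}.
\end{equation}
This is at least the coefficient in \eqref{eq:sps}, applied to the same auxiliaries. If $\Sigma$ is nonsingular, the two failure events overlap with positive probability, and \eqref{eq:fixed} is strict. The main theorem of \cite{SPS} also allows samples that are not identically distributed, which we do not treat.

\vspace{1mm}\noindent\textbf{CG23 and W26.} For classical sources, the coefficients in \cite{CG,Wilde} have the form \eqref{eq:fixed} with $\Var\imath_Y$ and $\Var\imath_Z$. The same argument with $-\imath$ in place of $h$ shows that $\Lambda_\mu$ is at least this large, and strictly larger if $\Sigma$ is nonsingular. Those bounds also cover quantum observations.

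\vspace{1mm}\noindent\textbf{HTW16.} For a degraded source, take $U=X$ and $V$ constant. The interactive coefficient in \cite{HTW} is the $(\eps+\sigma)$-quantile of $N_0+N_2-N_1$. This is what \eqref{eq:feas} would give if $\tau$ could equal $N_1$.

\vspace{1mm}\noindent\textbf{C26.} The matching one-way results in \cite{Cao} test the secrecy of the extracted key itself, as in Remark~\ref{rem:KA}. They concern positive degraded observations and erasures. They also constrain the public rate, which we leave free.

\section{Conclusion}
We determined the $\sqrt n$ term of OM-SKA for rigid IID sources, without any ordering between Bob and Eve. This settles almost every source when $X$ is binary or the output alphabets are large enough. We do not know whether almost every source is rigid for the remaining alphabet sizes, or whether positivity can be removed from the converse. By Theorem~\ref{thm:fail}, a formula for all sources must go beyond optimizing Definition~\ref{def:L} over single-letter auxiliaries. As in \cite{SPS}, Bob's search is not computationally efficient.

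\begin{thebibliography}{99}
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{HR} T.~Holenstein and R.~Renner, ``One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption,'' in \emph{CRYPTO}, 2005.
\bibitem{SPS} S.~Sharifian, A.~Poostindouz, and R.~Safavi-Naini, ``A capacity-achieving one-message key agreement with finite blocklength analysis,'' arXiv:1905.04280.
\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{CG} H.-C. Cheng and L.~Gao, ``Tight one-shot analysis for convex splitting with applications in quantum information theory,'' arXiv:2304.12055.
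\bibitem{Wilde} M.~M. Wilde, ``Convex splitting by binary quantum hypothesis testing,'' arXiv:2611.25496.
\bibitem{PS} A.~Poostindouz and R.~Safavi-Naini, ``Second-order asymptotics for one-way secret key agreement,'' in \emph{IEEE ISIT}, 2021.
\bibitem{Cao} D.~Cao, ``Second-order image characterization with distortion and secrecy,'' arXiv:2610.09472.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625.
\bibitem{Nair} C.~Nair, ``Upper concave envelopes and auxiliary random variables,'' \emph{Int. J. Adv. Eng. Sci. Appl. Math.}, vol.~5, 2013.
\bibitem{Zhou} L.~Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
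\bibitem{Ledoux} M.~Ledoux, ``A simple analytic proof of an inequality by P. Buser,'' \emph{Proc. Amer. Math. Soc.}, vol.~121, 1994.
\bibitem{Tal} M.~Talagrand, ``Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem,'' \emph{Geom. Funct. Anal.}, vol.~3, 1993.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{STOC}, 1989.
\bibitem{Sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.
\bibitem{Wilkie} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
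\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:stab}]

For a function $b$ on a product space, $\osc_jb$ is its maximum minus its minimum over coordinate $j$, with the other coordinates fixed.

\begin{lemma}\label{lem:cov}
Consider finitely many independent RVs on a finite alphabet, with every letter having probability at least $\alpha$. For any function $a$ with values in $[0,1]$, there are functions $\theta_j\in[0,1]$, not depending on coordinate $j$, such that $\sum_j\theta_j^2\le2/\alpha$ everywhere and
\[
\Cov(a,b)\le\E\sum_j\theta_j\osc_jb\quad\text{for all }b.
\]
\end{lemma}
\begin{proof}
Let $\E_j$ average over coordinate $j$, and put $T_s=\prod_j(\E_j+s(1-\E_j))$. Since $\frac d{ds}T_s=s^{-1}\sum_j(1-\E_j)T_s$,
\[
\Cov(a,b)=\int_0^1s^{-1}\sum_j\E\big[(1-\E_j)T_sa\cdot(1-\E_j)b\big]\,ds.
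\]
So the covariance bound holds with $\theta_j=\int_0^1s^{-1}\osc_jT_sa\,ds$.

Fix a point $o$. Obtain $O'$ from $o$ by resampling each coordinate independently with probability $1-s$, and put $\phi_j(y)=\E[a(O')|O_j'=y]$. At $o$ we have $s^{-1}\osc_jT_sa=\osc\phi_j\le1$. The $O_j'$ are independent, and each letter has probability at least $(1-s)\alpha$. Hence
\[
\tfrac12(1-s)\alpha\sum_j(\osc\phi_j)^2\le\sum_j\Var\phi_j(O_j')\le\Var a(O')\le\tfrac14.
\]
Minkowski's inequality gives $\|\theta\|_2\le\int_0^1(2\alpha(1-s))^{-1/2}ds=\sqrt{2/\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $D$ be the set of erased coordinates other than $J$, and write $M^r=M_D$. Sums below run over $j\ne J$. Since $M^r$ is a conditional expectation of $M^0$, the hypothesis gives, uniformly for $r\le2\rho$,
\begin{equation}\label{eq:close}
\E(M^0-M^r)^2=\E[M^r(1-M^r)]-\E[M^0(1-M^0)]=o_*(1).
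\end{equation}
Also $-\frac d{dr}\E(M^r)^2=\E\sum_j(M_{D\setminus j}-M_{D\cup j})^2$. As $M^r$ is bounded, for each $n$ we can choose $r\in[\rho,2\rho]$ with
\begin{equation}\label{eq:energy}
\E\sum_j(M_{D\setminus j}-M_{D\cup j})^2=O(1/r).
\end{equation}

Fix $t_0\in(0,1/2)$, and restrict all expectations below to $t\in[t_0,1-t_0]$. Given $(\Omega,J,t)$, the RVs $O_j=O^t_j$ are independent, and each letter has probability at least some $\alpha>0$ depending on $t_0$. Implied constants may depend on $\alpha$.

Let $\chi$ be $0$ below $1/3$, $1$ above $2/3$, and linear in between. Put $a=\chi(M^0)$ and $d_j=\osc_j\chi(M_{D\setminus j})$. Take $\theta_j$ from Lemma~\ref{lem:cov} for $a$, given $(\Omega,J,t)$, and put $c=2/\alpha$. The $\theta_j$ do not depend on $D$. The product $\theta_jd_j$ depends neither on $O_j$ nor on whether $j\in D$. Lemma~\ref{lem:cov} with $b=\chi(M_D)$, together with \eqref{eq:close}, gives
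\begin{equation}\label{eq:var}
\E\Var(a|\Omega,J,t)\le\E\sum_{j\notin D}\theta_jd_j+o_*(1).
\end{equation}
The average of $(M_{D\setminus j}-M_{D\cup j})^2$ over $O_j$ is at least $\frac\alpha2(\osc_jM_{D\setminus j})^2\ge\alpha d_j^2/18$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:d}
\E\sum_jd_j^2=O(1/r),\qquad\E\sum_{j\in D}d_j^2=O(1).
\end{equation}

Call a number \emph{undecided} if its distance from $\{0,1\}$ exceeds $\alpha/3$. Let $\mc N$ be the event that $M_D$ is undecided. By hypothesis $\Pr(\mc N)=r\,o_*(1)$.

Suppose that $d_j>0$ and that no value of $O_j$ makes $M_{D\setminus j}$ undecided. Then some value puts it near $0$ and another near $1$. By positivity, $M_{D\cup j}$ is an average of the values of $M_{D\setminus j}$ with weights at least $\alpha$. It therefore lies in $[2\alpha/3,1-2\alpha/3]$ and is undecided. So whenever $d_j>0$ and $j\notin D$, we can reach $\mc N$ either by changing $O_j$ or by erasing it. This gives
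\begin{equation}\label{eq:two}
\E\sum_{j\notin D}\theta_jd_j\le\frac1\alpha\E\Big[\one_{\mc N}\sum_j\theta_jd_j\Big]+\frac1r\E\Big[\one_{\mc N}\sum_{j\in D}\theta_jd_j\Big].
\end{equation}
By Cauchy--Schwarz and \eqref{eq:d}, the first term is $O(\sqrt{\Pr(\mc N)/r})=o_*(1)$.

For the second term, put
\[
\Theta_1=\sum_{j\in D}\theta_j\one\{\theta_j>r^{2/3}\},\qquad
\Theta_2=\sum_{j\in D}\theta_j^2\one\{\theta_j\le r^{2/3}\}.
\]
Then $\sum_{j\in D}\theta_jd_j\le\Theta_1+(\Theta_2\sum_{j\in D}d_j^2)^{1/2}$. Given everything except $D$, the RVs $\Theta_1$ and $r^{-4/3}\Theta_2$ are sums of independent $[0,1]$-valued terms, with means at most $cr^{1/3}$ and $cr^{-1/3}$. Any such sum $\Theta$ satisfies $\E z^\Theta\le e^{(z-1)\E\Theta}$ for $z\ge1$. Take $z=r^{-1/3}$ and $z=e$ respectively, and use $x^+\le z^x$ for $z\ge e$. For small $r$ this gives
\[
\E(\Theta_1-4)^+\le e^cr^{4/3},\qquad\E(\Theta_2-3cr)^+\le e^{-cr^{-1/3}}.
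\]
By Cauchy--Schwarz and \eqref{eq:d}, the second term in \eqref{eq:two} is at most
\[
\frac1r\Big(4\Pr(\mc N)+e^cr^{4/3}+O(1)\sqrt{3cr\Pr(\mc N)+e^{-cr^{-1/3}}}\Big)=o_*(1).
\]
The left side of \eqref{eq:var} does not depend on $\rho$, so it tends to zero with $n$. Finally $a\approx M^0$, and $t_0$ can be arbitrarily small.
\end{proof}

\end{document}
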